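# A Short Proof of the Equilibrium Theorem for Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider SR-UCB, the bandit mechanism of Liu and Chen for buying regression data from workers whose effort cannot be verified. Its main guarantee is that exerting a target effort for $T$ rounds is an $O(\sqrt{\log T/T})$-Bayesian Nash Equilibrium (BNE). We give a short, self-contained proof. It rests on one inequality, which bounds the lead of one worker's index over another's using the sample count of the first worker alone. This inequality limits both what a deviating worker can gain and how often a compliant worker is left out. The only concentration tool is the Azuma–Hoeffding inequality. The proof covers adaptive deviations and unconstrained least squares, and it extends to workers of different expertise.

## 1 Introduction

A learner who buys labels repeatedly can reward good work with more work. Liu and Chen [9] built the Strategic Regression-Upper Confidence Bound (SR-UCB) mechanism on this idea. Each task pays a flat fee. Each worker is scored against a model fitted to the other workers' data, and tasks go to those whose optimistic score is near the top. Their main theorem says that, for linear regression, the learner's target effort is an approximate equilibrium.

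The difficulty is that the indexes are coupled. A worker's score is accurate only if both he and his peers have supplied enough data, and the amount of data depends on earlier scores. The proof in [9] therefore splits each score into five terms and shows that the sample counts stay within constant factors of one another. It then bounds the number of selections under a constant deviation, and treats time-varying deviations by a three-case analysis and a halving argument.

We observe that accurate scores are not needed. To bound the lead of worker $i$ over worker $j$, it is enough that $i$ has many samples. No linear model, however it was obtained, can then make $i$ look much better than he is. And the model that scores $j$ is accurate, because its training set contains $i$'s data. Our contributions are as follows.

- We turn this observation into one inequality (Lemma 2) and deduce Theorem 1 of [9] from it by two short deterministic arguments. We need no score decomposition, balancing lemma, matrix inversion or classification of deviations.
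- The proof allows randomized, history-dependent deviations, assumes no bound on the estimator, and gives explicit conditions on the parameters.
- The same lemmas give the result for heterogeneous workers, Theorem 2 of [9].

We do not treat the regularized, non-linear, online or private variants of SR-UCB.

## 2 Related work

The model and the mechanism are from [9], which builds on the one-shot setting of Cai et al. [3]. The appendix of [9] contains the only earlier proof that we know of. Two of its steps cannot be used as written. Its Lemma 5 asserts that least squares on $n$ samples has squared parameter error $O(1/n^2)$ with high probability, whereas the central limit theorem gives order $1/n$ already in dimension one. Its Section 8.1 uses a deterministic bound on the norm of the estimator, which unconstrained least squares need not satisfy. We use no lemma from [9].

Later work studies strategic arms whose rewards are observed. Feng et al. [6] show that UCB is robust to budgeted manipulation. Kleine Buening et al. [8] obtain approximate truthful equilibria in linear contextual bandits through an elimination rule. Closest to our outline is the work of Esmaeili et al. [5]. They show that an arm pulled often by UCB must perform about as well as the best honest arm, and they combine this with guarantees on the pulls of compliant arms to obtain an equilibrium. Our Lemma 3 is a counterpart of their "sharp adaptivity" property. In these works an arm is not scored against a model fitted to its competitors' data.

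Several of our ingredients are standard. Using the exploration bonus to absorb a competitor's sampling error comes from the analysis of UCB [1]. Reading the selection rule at an arm's last pull is a familiar bandit device (see [10]). Comparing the training loss of an estimator with that of the truth is the usual "basic inequality" of least squares (see [4]). What we add is the one-sided comparison of peer-scored indexes in Lemma 2 and the counting argument of Lemma 4.

## 3 Formulation

There are $N\ge2$ workers $\mathcal U=\{1,\dots,N\}$, there are $T\ge2$ rounds, and $\theta\in\mathbb R^d$ is unknown. The tasks of a round are processed in a fixed order. Each task has a fresh feature $x$, drawn uniformly from the unit ball. Thus $\mathbb E[xx^\top]=\lambda\,\mathrm{Id}$ with $\lambda=1/(d+2)$. We write $\|\cdot\|$ for the Euclidean norm.

**Agent model:** A worker $i$ who receives a task chooses an effort $e\in[0,\bar e]$ and bears cost $e$. The choice may depend on $x$, on the entire past and on private randomness. He returns the label $\theta^\top x+\xi$, where $\xi=z+z_i(e)$. The two noise terms are fresh, independent and centered. They have variances $\sigma_z$ and $\sigma_i(e)$, and are bounded by $Z$ in absolute value. Hence, given the past, $x$ and $e$,

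$$\mathbb E[\xi]=0,\qquad \mathbb E[\xi^2]=\sigma_z+\sigma_i(e),\qquad |\xi|\le B:=2Z. \tag{3.1}$$

**Learner's objective:** The learner wants to induce a target effort $e^*\in[0,\bar e]$. In [9] the target balances accuracy against cost. Our proof applies to every target.

## 4 The SR-UCB mechanism

**Per-round payment** A selected worker receives one task and is paid $p=e^*+\gamma$, where $\gamma\ge0$ is a small premium.

**Assignment** Let $W(t)$ be the set of workers selected in round $t$, and let $n_i(t)$ be the number of tasks that $i$ received before round $t$. The selection rule has constants $a,b,c>0$ and a tolerance $\tau(t)\ge0$.

---

**Algorithm 1** SR-UCB for linear least squares [9]

Set $W(1)=\mathcal U$. In each round $t\ge2$:

**Step 1.** For each $i$, let $\tilde\theta_{-i}(t)$ be any least-squares fit to the past data of the workers other than $i$.

**Step 2.** Summing over the past samples $(x,y)$ of worker $i$, set

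$$I_i(t)=a-\frac b{n_i(t)}\sum_{(x,y)}\big(y-\tilde\theta_{-i}(t)^\top x\big)^2+c\sqrt{\frac{\log t}{n_i(t)}}.$$

**Step 3.** Select $W(t)=\{j: I_j(t)\ge\max_i I_i(t)-\tau(t)\}$.

---

The *leader* of a round is the worker with the highest index, with ties broken in a fixed order. The leader is always selected.

### 4.1 Solution concept

The total utility of worker $i$ is $U_i=\sum_{t:\,i\in W(t)}(p-e_i(t))$, where $e_i(t)$ is his effort in round $t$.

**Definition 1.** A strategy profile is a $\pi$-BNE if no worker $i$ can raise $\mathbb E[U_i]/T$ by more than $\pi$ by changing only his own strategy.

The deviations allowed here include all the effort sequences considered in [9].

## 5 Linear regression

We use the smoothness assumption of [9].

**Assumption 1.** *Each $\sigma_i$ is convex and decreasing, with $0<\underline L\le|\sigma_i'(e)|\le\overline L$ on $[0,\bar e]$.*

The parameters of the mechanism satisfy, for some constant $\kappa$ and all $t\ge2$,

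$$c\ge96\,bZ^2,\qquad 3c\sqrt{\frac{N\log t}{t}}\le\tau(t)\le\kappa\sqrt{\frac{\log t}{t}}. \tag{5.1}$$

### 5.1 Identical workers

**Theorem 1.** *Let $\sigma_1=\dots=\sigma_N=\sigma$, and suppose that Assumption 1 and (5.1) hold. For every $\gamma\ge0$, always exerting $e^*$ is a $\pi$-BNE of SR-UCB with*

$$\pi=C\left(\sqrt{\frac{\log T}{T}}+\frac\gamma T\right),$$

*where $C$ depends only on $d,N,Z,b,c,\kappa,\underline L$. In particular, it is an $O(\sqrt{\log T/T})$-BNE whenever $\gamma$ is bounded, and even when $\gamma=O(\sqrt{T\log T})$.*

Three remarks relate this statement to Theorem 1 of [9].

(1) *The premium.* In [9], $\gamma$ is a small quantity of order at least $\sqrt{\log T/T}$, and the term $\gamma/T$ appears in that proof too. All such premiums are covered, and no lower bound on $\gamma$ is needed.

(2) *The tolerance.* The statement in [9] gives only the order of $\tau$. Its proof (Section 8.6) takes
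$$\tau(t)=(\sqrt{1+\delta}+1)\,c\sqrt{(1+\delta)N\log t/t}+O(t^{-2})$$
for a large constant $\delta$, with a positive last term. This satisfies (5.1) for every $\delta\ge1$. If $\gamma=O(\sqrt{\log T/T})$, our lower bound on $\tau$ can be dropped. For constant $\gamma$, it cannot simply be dropped. Section 6.6 justifies both claims.

(3) *The estimator.* We use only that $\tilde\theta_{-i}(t)$ has training loss at most that of $\theta$. So the theorem also holds for least squares restricted to a ball containing $\theta$. A longer initialization, of $t_0=O(1)$ rounds, is covered by replacing $R$ below with $\max(R,t_0)$.

The proof uses one comparison twice. A deviator is within $\tau$ of a compliant worker in the last round in which he is selected, and this caps the total effort he has saved. When everyone complies, a worker can be pushed out only by a leader with few samples. Leading earns a sample, so this soon stops.

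### 5.2 Workers with different σ

Now let $N\ge3$ and $\sigma_1<\dots<\sigma_N$ pointwise. Following [9], put $e_i^*=e^*$ for $i\ge2$, and suppose that some $e_1^*$ satisfies $\sigma_1(e_1^*)=\sigma_2(e^*)$. Let $\Delta=\sigma_3(e^*)-\sigma_2(e^*)>0$.

**Theorem 2.** *Suppose that Assumption 1 and (5.1) hold, and that $0\le\gamma\le\Delta/\overline L$. Then the profile in which each worker $i$ always exerts $e_i^*$ is an $O(\sqrt{\log T/T})$-BNE of SR-UCB.*

Here the implied constant may also depend on $\Delta$ and $\bar e$.

# APPENDIX

## 6 Proofs for Section 5

### 6.1 Two results needed for Theorem 1

We use the Azuma–Hoeffding inequality [2, 7]: if $D_1,\dots,D_n$ are martingale differences with $|D_m|\le1$, then $\Pr[|\sum_m D_m|\ge s]\le2\exp(-s^2/(2n))$ for all $s>0$.

A *pool* is a set of workers of the form $\{k\}$ or $\mathcal U\setminus\{k\}$. Fix a round $t\ge2$. For a pool $P$, consider the $n_P$ samples that its members supplied before round $t$. Let $v_P$ be the average of their noise variances $\sigma_z+\sigma_k(e)$, and put

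$$\ell_P(u)=\frac1{n_P}\sum(\xi-u^\top x)^2,\qquad \varepsilon_P=6\sqrt{\frac{\log t}{n_P}}.$$

Thus $\ell_P(u)$ is the mean squared error of the parameter $\theta+u$ on these samples. For $P=\{k\}$ we write the subscript $k$. Call round $t$ *good* if

$$\big|\ell_P(u)-v_P-\lambda\|u\|^2\big|\le\varepsilon_P\big(B^2+d\|u\|^2\big)\quad\text{for all pools }P\text{ and all }u\in\mathbb R^d. \tag{6.1}$$

Let $R$ be the last round in $\{2,\dots,T\}$ that is not good, with $R=1$ if there is none. The next lemma is the only probabilistic step.

**Lemma 1.** *Under every strategy profile, $\mathbb E[R]\le1+4N^2(d+1)^2$.*

*Proof.* To a sample with feature $x$, noise $\xi$ and noise variance $v$, attach

$$w=(\xi/B,\;x)\in\mathbb R^{d+1},\qquad H=ww^\top-\operatorname{diag}(v/B^2,\lambda,\dots,\lambda).$$

The entries of $H$ lie in $[-1,1]$. By (3.1) and $\mathbb E[xx^\top]=\lambda\,\mathrm{Id}$, they have mean zero given everything that precedes the draw of $x$.

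Let $H_m$ be the matrix of the $m$-th sample of pool $P$, with $H_m=0$ if there is no such sample. The recipient of a task is settled before its feature is drawn, so each entry of $(H_m)_m$ is a martingale difference sequence. For fixed $n$, a given entry of $\sum_{m\le n}H_m$ therefore exceeds $3\sqrt{n\log t}$ in absolute value with probability at most $2t^{-9/2}$.

Take a union bound over at most $2N$ pools, $(d+1)^2$ entries and all $n\le Nt$. Except with probability $4N^2(d+1)^2t^{-7/2}$, every entry of every average $\bar H_P=n_P^{-1}\sum_{m\le n_P}H_m$ is at most $\varepsilon_P/2$ in absolute value. In that case round $t$ is good, because for $q=(B,-u)$,

$$\big|\ell_P(u)-v_P-\lambda\|u\|^2\big|=|q^\top\bar H_Pq|\le\frac{\varepsilon_P}2\big(B+\sqrt d\,\|u\|\big)^2\le\varepsilon_P\big(B^2+d\|u\|^2\big).$$

Finally, $\mathbb E[R]\le1+\sum_{t=2}^T t\Pr[t\text{ is not good}]$, and $\sum_{t\ge2}t^{-5/2}<1$. $\square$

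Set $K=(18d/\lambda)^2$.

**Lemma 2.** *In a good round $t$, any two distinct workers $i,j$ with $n_i(t)\ge K\log t$ satisfy*

$$I_i(t)-I_j(t)\le b\,(v_j-v_i)+2c\sqrt{\frac{\log t}{n_i(t)}}. \tag{6.2}$$

*Proof.* The hypothesis says that $d\varepsilon_i\le\lambda/3$. Let $u=\tilde\theta_{-j}(t)-\theta$ and $u'=\tilde\theta_{-i}(t)-\theta$. However large $u'$ is, (6.1) gives

$$\ell_i(u')\ge v_i-B^2\varepsilon_i+(\lambda-d\varepsilon_i)\|u'\|^2\ge v_i-B^2\varepsilon_i.$$

The pool $P=\mathcal U\setminus\{j\}$ contains $i$, so $\varepsilon_P\le\varepsilon_i$. Least squares gives $\ell_P(u)\le\ell_P(0)$. Applying (6.1) to both sides yields

$$\lambda\|u\|^2\le\varepsilon_i\big(2B^2+d\|u\|^2\big)\le2B^2\varepsilon_i+\tfrac13\lambda\|u\|^2.$$

Hence $\lambda\|u\|^2\le3B^2\varepsilon_i$, and so $d\|u\|^2\le B^2$. Now (6.1) for worker $j$ gives

$$\ell_j(u)\le v_j+3B^2\varepsilon_i+2B^2\varepsilon_j.$$

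Therefore

$$\begin{aligned}I_i(t)-I_j(t)&=b\big(\ell_j(u)-\ell_i(u')\big)+\tfrac c6(\varepsilon_i-\varepsilon_j)\\&\le b(v_j-v_i)+\big(\tfrac c6+4bB^2\big)\varepsilon_i-\big(\tfrac c6-2bB^2\big)\varepsilon_j.\end{aligned}$$

By (5.1), $c/6\ge4bB^2$. So the last two terms total at most $c\varepsilon_i/3$, which gives (6.2). $\square$

### 6.2 Proof for Theorem 1

Lemma 2 has two consequences that hold on every sample path. We prove them in Sections 6.3 and 6.4. The first limits the excess variance that any worker can supply.

**Lemma 3.** *Suppose that some worker $j\ne i$ always has $\sigma_j(e_j(t))=\sigma^*$. Then, whatever $i$ does,*

$$X_i:=\sum_{t:\,i\in W(t)}\big(\sigma_i(e_i(t))-\sigma^*\big)\le Z^2(R+K\log T+1)+\frac{2c+\kappa}{b}\sqrt{T\log T}.$$

The second concerns profiles of constant efforts, in which each $v_k$ is a constant. Call worker $k$ *best* if $v_k$ is minimal, and call a round *incomplete* if it leaves out some best worker.

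**Lemma 4.** *Under constant efforts, any incomplete round $t$ that is led by a best worker satisfies $t<8R+16(N+1)^2K^2$.*

*Proof of Theorem 1.* If everyone exerts $e^*$, then every worker is best. By Lemmas 4 and 1, each worker misses $O(1)$ rounds in expectation, so

$$\mathbb E[U_i]\ge\gamma T-O(\gamma).$$

Now let $i$ alone deviate, and put $\sigma^*=\sigma(e^*)$. Since $\sigma$ is convex and decreasing,

$$\sigma(e)-\sigma^*\ge|\sigma'(e^*)|\,(e^*-e)\quad\text{for all }e\in[0,\bar e].$$

Summing over the tasks of $i$ gives

$$U_i\le\gamma T+\sum_{t:\,i\in W(t)}(e^*-e_i(t))\le\gamma T+\frac{X_i}{|\sigma'(e^*)|}.$$

By Lemmas 3 and 1, and since $|\sigma'(e^*)|\ge\underline L$, we get $\mathbb E[U_i]\le\gamma T+O(\sqrt{T\log T})$. Subtract the two bounds and divide by $T$. $\square$

### 6.3 Proof for Lemma 3

Let $t$ be the last round in which $i$ is selected, and let $n=n_i(t)$. The sum $X_i$ has $n+1\le t$ terms, each at most $Z^2$. This proves the claim if $t\le R$ or $n<K\log t$.

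Otherwise Lemma 2 applies. Since $i$ is selected, $I_i(t)-I_j(t)\ge-\tau(t)$. Multiplying (6.2) by $n$ gives

$$bn(v_i-v_j)\le2c\sqrt{n\log t}+n\tau(t)\le(2c+\kappa)\sqrt{T\log T}.$$

The first $n$ terms of $X_i$ add up to $n(v_i-v_j)$, and the last term is at most $Z^2$. $\square$

### 6.4 Proof for Lemma 4

We may assume $t>R$. Put $h=K\log t+t/(2N)$. Consider any incomplete round $s\in(R,t]$, with leader $i$ and an omitted best worker $j$. Then $v_j\le v_i$ and

$$I_i(s)-I_j(s)>\tau(s)\ge3c\sqrt{N\log s/s}.$$

By Lemma 2, either $n_i(s)<K\log s$ or $n_i(s)<4s/(9N)$. In both cases $n_i(s)<h$.

A worker's count is a positive integer that increases whenever he leads. So each worker leads fewer than $h$ incomplete rounds in $(R,t]$.

The leader of round $t$ is best, so he was selected in every complete round in $(R,t]$. His count at round $t$ is below $h$, so there are fewer than $h$ such rounds.

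Adding up, and using $N\ge2$, $\log t\le\sqrt t$ and the AM–GM inequality,

$$t-R<(N+1)h\le(N+1)K\sqrt t+\tfrac34t\le2(N+1)^2K^2+\tfrac78t.$$

This rearranges to the claim, and the proof of Theorem 1 is complete. $\square$

### 6.5 Proof for Theorem 2

Put $\sigma^*=\sigma_2(e^*)$. Under the proposed profile, the best workers are 1 and 2. If a worker $k\ge3$ leads a round $t>R$, then Lemma 2 for the pair $(k,1)$ gives

$$n_k(t)\le\max\{K,\;4c^2/(b\Delta)^2\}\log T. \tag{6.3}$$

So such workers lead $O(\log T)$ rounds after $R$. Together with Lemmas 4 and 1, this shows that workers 1 and 2 miss $O(\log T)$ rounds in expectation. Since $e_1^*\le e^*$, compliance earns worker $i\in\{1,2\}$ at least $(p-e_i^*)T-O(\log T)$ in expectation. It earns every other worker at least $0$.

If a single worker $i$ deviates, one of workers 1 and 2 still complies. Lemmas 3 and 1 then give $\mathbb E[X_i]\le O(\sqrt{T\log T})$.

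For $i\in\{1,2\}$, convexity gives $U_i\le(p-e_i^*)T+X_i/|\sigma_i'(e_i^*)|$, as in Section 6.2. For $i\ge3$, convexity and $\overline L\gamma\le\Delta$ give

$$\sigma_i(e)-\sigma^*\ge\Delta+|\sigma_i'(e^*)|(e^*-e)\ge|\sigma_i'(e^*)|\,(p-e),$$

so $U_i\le X_i/|\sigma_i'(e^*)|$. In both cases the expected gain is at most $O(\sqrt{T\log T})$. $\square$

### 6.6 The lower bound on τ

We justify the two claims in remark (2) of Section 5.1.

Only Lemma 4 uses the lower bound on $\tau$. Without that lemma, compliance still earns at least $0$, so Section 6.2 gives $\pi=\gamma+O(\sqrt{\log T/T})$. Thus, when $\gamma=O(\sqrt{\log T/T})$, every tolerance with $0\le\tau(t)\le\kappa\sqrt{\log t/t}$ works.

Now fix $\gamma>0$ and $e^*<\bar e$, take $\tau\equiv0$, and suppose that under compliance the indexes almost surely do not tie. One worker is selected in each round after the first, so some worker earns at most $\gamma(1+T/2)$ in expectation. Let him exert $e^*+\eta$ instead, where $\eta=\min(\gamma/4,\bar e-e^*)$. He becomes the only best worker, and the argument for (6.3) shows that the others lead $O(\log T)$ rounds in expectation. He then earns at least $\frac34\gamma T-O(\log T)$, a constant gain per round. So for constant $\gamma$, the condition $\tau(t)=O(\sqrt{\log t/t})$ in [9] must be read as a suitable choice of that order, as it is in the proof given there.
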